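\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Lu}{\mathcal{L}_{\mathrm{u}}}
\newcommand{\Ld}{\mathcal{L}_{\mathrm{d}}}

\begin{document}

\title{The Tight Worst-Case Loss of Binary Log-Linear Learning in Coverage Games When Unheard Agents Are Ignored}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case cost of packet drops for binary log-linear learning in coverage games, up to absolute constants. Each agent has an unconstrained set of at most $K$ actions, uses the marginal-contribution utility, and ignores the agents that it does not hear. At each step, every link fails independently with probability $q\le 1/2$. With the best temperature for each game, the worst-case ratio of the optimal coverage to the stationary expected coverage, over any number of agents, is $\Theta(1+\min\{K\sqrt q,\sqrt{K\ell}\})$, where $\ell=\lceil \ln K/\ln(1/q)\rceil$. The ratio is thus bounded if and only if $q=O(K^{-2})$, and it is $\Theta(\sqrt{K\log K})$ for every fixed $q$. If the failure probabilities are at most $q$ but may depend on the actions, it is $\Theta(1+K\sqrt q)$. In contrast, standard log-linear learning has ratio $O(\ell)$ in both cases.
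\end{abstract}

\section{Introduction}

Potential games \cite{monderer} are a standard framework for the distributed control of multi-agent systems, and sensor coverage is one of their main applications \cite{marden_coop}. When communication is perfect, log-linear learning (LLL) concentrates on the potential maximizers at low temperature \cite{blume}. So does binary log-linear learning (BLLL), in which an agent compares its current action with a single random trial \cite{marden_revisiting}.

Muralidharan, Yan and Mostofi \cite{mym} introduced BLLL over links that fail independently at each step. They proved that the maximizers can be given any stationary probability below one, provided that the temperature is low and the probability of connectivity is close enough to one. Their threshold depends on the game and is obtained from a limiting argument. This leaves open how far the requirement on the links can be relaxed if approximate optimality is enough, and what BLLL achieves over links of a given quality.

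Later work has treated other settings. Akyol and Vasconcelos \cite{akyol} study LLL with noisy links in binary coordination games, and obtain a Gibbs description when the channel is averaged, and to first order at high temperature. For permanent failures, a single lost observation can make the outcome of a potential game arbitrarily bad \cite{brown}, while submodular and coverage games admit bounds on their Nash and sink equilibria \cite{grimsman,singh,konda}. The closest work is that of Hill, Collins and Brown \cite{hill}. They show that if all agents in a coverage game are permanently blind, then no choice of temperature keeps the efficiency of LLL away from zero as the action sets grow. They leave partial failures for future work. We know of no earlier tight bound for the model of \cite{mym}.

We give such a bound for coverage games with at most $K$ unconstrained actions per agent, under the first rule suggested in \cite{mym}: unheard agents are ignored. Theorem~\ref{thm:main} gives the order of the worst-case loss for every $K$ and every failure probability $q\le1/2$, both for uniform and for action-dependent links. The lower bounds hold at all temperatures, and the upper bounds do not depend on the number of agents. Three consequences stand out. First, even a constant fraction of the optimum requires $q=O(K^{-2})$, and this is sufficient. Second, at fixed $q$, BLLL loses a factor $\Theta(\sqrt{K\log K})$ over uniform links, while LLL loses only $O(\log K)$, although the two have the same stationary distribution over perfect links. Third, making some links perfect at some action profiles can raise the loss of BLLL to order $K$. Section~\ref{sec:example} gives a small game that already shows the square-root behavior.

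\section{Problem Setup}

This section defines the games, the dynamics and the measure of performance. It ends with two tools for the lower bounds.

\subsection{Coverage Games}

A coverage game $\mathcal G$ has a finite set of agents $\mathcal I$ and a finite set of resources, where resource $r$ has value $v_r\ge0$. We write $v(X)=\sum_{r\in X}v_r$. Each action $x\in\mathcal A_i$ of agent $i$ covers a set of resources, which we also denote by $x$. Different actions may cover the same set, as different sensor positions may see the same targets.

For an action profile $a$, let $N_r$ be the number of agents that cover $r$. The coverage and the utilities are
\[
W(a)=v\Big(\bigcup_i a_i\Big),\qquad U_i(a)=v\Big(a_i\setminus\bigcup_{j\ne i}a_j\Big).
\]
This is a potential game with potential $W$. We fix an optimal profile $o$ and assume $W^*=W(o)>0$. As in the usual price of anarchy argument \cite{vetta},
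\begin{equation}\label{eq:vetta}
\sum_i U_i(o_i,a_{-i})\ge W^*-W(a),
\end{equation}
since the left side counts every resource covered by $o$ and not by $a$.

\subsection{BLLL over Stochastic Links (see \cite{mym})}

Each agent has a Poisson clock of rate one. This gives the same stationary distributions as choosing a uniformly random agent at each step. When its clock rings, agent $i$ makes a \emph{trial}. It draws $x$ uniformly from $\mathcal A_i$, and it fails to hear each $j\ne i$ with probability $q_{ij}(a)$, where $a$ is the current profile. All draws are independent. Let $F$ be the set of resources that \emph{look free}, i.e., that no heard agent $j\neq i$ covers. Agent $i$ accepts $x$ with probability
\begin{equation}\label{eq:blll}
\frac{e^{v(x\cap F)/\tau}}{e^{v(x\cap F)/\tau}+e^{v(a_i\cap F)/\tau}},
\end{equation}
where $\tau>0$ is the temperature.

Throughout, $0<q\le 1/2$; the probabilities of connectivity in \cite{mym} also exceed $1/2$. The links are \emph{uniform} if $q_{ij}(a)=q$ always. They are \emph{action-dependent} if $q_{ij}(a)=q_{ji}(a)$ is any function of $(a_i,a_j)$ with values in $[0,q]$. These two models correspond to Theorems 4 and 3 of \cite{mym}, respectively, and the second includes the first.

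For $\tau>0$ there is a unique stationary distribution $\mu_\tau$. It tends to the uniform distribution as $\tau\to\infty$. The \emph{zero-temperature process} is given by the limit of (\ref{eq:blll}) as $\tau\to0$: the action that looks better is chosen, and a fair coin breaks ties. By continuity of the balance equations, every limit point of $\mu_\tau$ as $\tau\to0$ is stationary for this process.

\subsection{Worst-Case Loss}

We measure performance by the stationary expected coverage, as in \cite{auletta,hill}, and allow the temperature to be tuned to the game and its links.

\begin{definition}[Loss]
The loss of a game with given links is
\[
\mathcal L(\mathcal G)=\inf_{\tau>0}\frac{W^*}{\E_{\mu_\tau}W}\ \ge 1 .
\]
Its supremum over all coverage games with $|\mathcal A_i|\le K$ is denoted by $\Lu(K,q)$ for uniform links and by $\Ld(K,q)$ for action-dependent links.
\end{definition}

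\begin{remark}
Exact optimality admits no guarantee that is independent of the number of agents. Let an agent choose between a private resource of value $1$ and a resource of value $2$ that a second agent always covers. Over uniform links, it leaves the former at rate at least $q/4$ and returns at rate at most $1/2$, whatever the temperature. With many independent copies of this game, the probability of the maximizer tends to zero.
\end{remark}

The first lemma shows that a lower bound only has to be checked at the two extreme temperatures.

\begin{lemma}\label{lem:scales}
Suppose that $\E W\le\eta W^*$ in $\mathcal G$, both under the uniform distribution and under every zero-temperature stationary distribution. Then for every $\varepsilon>0$, some disjoint union of rescaled copies of $\mathcal G$ has loss at least $1/(\eta+2\varepsilon)$.
\end{lemma}
\begin{proof}
There are $0<\tau_0<\tau_1$ such that $\E_{\mu_\tau}W\le(\eta+\varepsilon)W^*$ for $\tau\notin[\tau_0,\tau_1]$. Take integers $R>\tau_1/\tau_0$ and $t\ge1/\varepsilon$. For $k=1,\dots,t$, let group $k$ consist of $R^k$ copies of $\mathcal G$ with all values multiplied by $R^{-k}$. Every group has optimum $W^*$. Links between copies are irrelevant, so at temperature $\tau$ a copy in group $k$ evolves as $\mathcal G$ does at temperature $R^k\tau$. This lies in $[\tau_0,\tau_1]$ for at most one $k$. The expected total coverage is therefore at most $(\eta+\varepsilon+1/t)\,tW^*$.
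\end{proof}

The second lemma is a standard drift estimate. Let $\psi(\delta)=\max\{\delta,3\delta\}$, which is increasing and subadditive.

\begin{lemma}\label{lem:drift}
Let $V>0$ be a function on the states of a finite continuous-time Markov chain, and suppose that each transition changes $V$ by some $\delta$ with $|\delta|\le V$. At each state, let $D$ be the sum of $(\text{rate})\cdot\psi(\delta)$ over the outgoing transitions. Let $c,C,V_0>0$. If $D\le C$ everywhere and $D\le-c$ whenever $V>V_0$, then $\E V\le(1+C/c)V_0$ under every stationary distribution.
\end{lemma}
\begin{proof}
We have $(V+\delta)^2-V^2=\delta(2V+\delta)\le V\psi(\delta)$. Stationarity gives $0\le\E[VD]\le CV_0-c\,\E[V\one\{V>V_0\}]$.
\end{proof}

\section{Impact of Packet Drops on the Stationary Coverage}

In this section, we prove the following theorem. We begin with the upper bounds, then construct games that match them, and finish with a small example. Let
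\[
\ell=\lceil \ln K/\ln(1/q)\rceil,
\]
which is the smallest integer with $q^\ell\le1/K$.

\begin{theorem}\label{thm:main}
Consider BLLL in coverage games with unconstrained action sets, where unheard agents are ignored. For all $K\ge2$ and $0<q\le1/2$,
\begin{align*}
\Lu(K,q)&=\Theta\big(1+\min\{K\sqrt q,\ \sqrt{K\ell}\,\}\big),\\
\Ld(K,q)&=\Theta\big(1+K\sqrt q\big),
\end{align*}
where the implied constants are absolute.
\end{theorem}

\subsection{Upper Bounds on the Loss}

Fix any zero-temperature stationary distribution and let $\Wb=\E W$. Letting $\tau\to0$ shows that it suffices to bound $W^*/\Wb$.

For a trial of $x$ by agent $i$ at profile $a$, let $\chi$ be the indicator of acceptance. The counts $N_r$ always refer to the profile before the trial. For a quantity $Z$ attached to a trial, let $\langle Z\rangle$ be its expected total per unit time, summed over all agents. For $k\ge1$, define
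\begin{align*}
H_k&=v(\{r\in(x\setminus a_i)\cap F: N_r\ge k\}),\\
h_k&=\sum_{r\in x\setminus a_i,\ N_r\ge k}v_r\,q^{N_r}.
\end{align*}
Since $\E[H_k\mid a,i,x]\le h_k$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr(H_k>t\,h_k\mid a,i,x)\le1/t\qquad(t>0).
\end{equation}

\begin{lemma}\label{lem:flow}
For action-dependent links, any function $g\ge0$ on the nonnegative integers, and any $k\ge 1$,
\begin{align}
\langle v(a_i\cap F)\rangle&\le\Wb,\label{eq:own}\\
\Big\langle\chi\sum_{r\in x\setminus a_i}v_r\,g(N_r)\Big\rangle&\le\Wb\,\sup_{j\ge0}\,(j+1)g(j),\label{eq:cross}\\
\langle\chi h_k\rangle&\le(k+1)q^k\,\Wb.\label{eq:heavy}
\end{align}
\end{lemma}
\begin{proof}
A covered resource $r$ contributes at most $v_rN_rq^{N_r-1}\le v_r$ to the left side of (\ref{eq:own}).

In stationarity, $N_r$ jumps from $j$ to $j+1$ at the same rate as from $j+1$ to $j$. The latter jump needs a trial by one of the $j+1$ agents on $r$, so its rate is at most $(j+1)\Pr(N_r=j+1)$. Multiplying by $v_rg(j)$ and summing over $j$ and $r$ gives (\ref{eq:cross}).

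For (\ref{eq:heavy}), take $g(j)=q^j\one\{j\ge k\}$ and note that $(j+1)q^j$ is nonincreasing.
\end{proof}

\begin{proposition}\label{prop:linear}
For action-dependent links, we have $W^*\le(2+3K\sqrt q)\Wb$.
\end{proposition}
\begin{proof}
Let $\Delta=W(x,a_{-i})-W(a)$, with positive and negative parts $\Delta^+$ and $\Delta^-$. Stationarity gives $\langle\chi\Delta^+\rangle=\langle\chi\Delta^-\rangle$.

At a trial of $o_i$, we have
\[
\chi\Delta^+\ge U_i(o_i,a_{-i})-v(a_i\cap F).
\]
If the trial is accepted, this follows from $U_i(a)\le v(a_i\cap F)$. If it is rejected, it follows from $U_i(o_i,a_{-i})\le v(o_i\cap F)\le v(a_i\cap F)$. Each $o_i$ is tried at rate at least $1/K$. Hence (\ref{eq:vetta}) and (\ref{eq:own}) give $\langle\chi\Delta^+\rangle\ge(W^*-2\Wb)/K$.

At an accepted trial, $0\le v(x\cap F)-v(a_i\cap F)\le\Delta+H_1$. Thus $\Delta^-\le\min\{H_1,U_i(a)\}$, and so
\[
\chi\Delta^-\le q^{-1/2}\chi h_1+U_i(a)\one\{H_1>q^{-1/2}h_1\}.
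\]
By (\ref{eq:heavy}), (\ref{eq:markov}) and $\sum_iU_i\le W$, we get $\langle\chi\Delta^-\rangle\le3\sqrt q\,\Wb$.
\end{proof}

To do better for uniform links, we show that an agent that finds its optimal action tends to keep it for a time of order $\sqrt{K/\ell}$. The difficulty is that the other agents react to it, and could make occupied resources look free just when this agent is exposed to them. The next lemma limits this effect. Up to a few exceptions, a random set of agents makes at most twice its share of the trials of a given resource.

\begin{lemma}\label{lem:sample}
Let $\nu_i\ge0$ for $i\in\mathcal I$, and let $S$ contain each agent independently with probability $\sigma$. There is a set $S'\subseteq S$, determined by $S$, such that $\E|S'|\le2$ and, for every outcome,
\[
\sum_{i\in S\setminus S'}\nu_i\le2\sigma\sum_{i\in\mathcal I}\nu_i .
\]
\end{lemma}
\begin{proof}
Number the agents so that $\nu_1\ge\nu_2\ge\cdots$. Let $\xi_k=|S\cap\{1,\dots,k\}|-2\sigma k$ and $\xi^*=\max_{k\ge0}\xi_k$. Since $(1+\sigma(e-1))e^{-2\sigma}\le1$, the sequence $e^{\xi_k}$ is a supermartingale. Ville's maximal inequality gives $\Pr(\xi^*\ge t)\le e^{-t}$, so $\E\lceil\xi^*\rceil\le2$. Let $S'$ consist of the first $\lceil\xi^*\rceil$ elements of $S$. Then $S\setminus S'$ has at most $2\sigma k$ elements in $\{1,\dots,k\}$ for every $k$. Summation by parts gives the inequality.
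\end{proof}

\begin{proposition}\label{prop:sqrt}
For uniform links, $W^*\le60\sqrt{K\ell}\;\Wb$.
\end{proposition}
\begin{proof}
\emph{Step 1: the apparent value of trials.}
Let $\nu_{ir}$ be the fraction of the actions of $i$ that cover $r$, and put
\[
\nu_r=\sum_i\nu_{ir},\qquad f_r=q^{N_r}\one\{N_r<\ell\}.
\]
Let $B=\sum_rv_r\nu_r\E f_r$. With uniform links, $r$ looks free to every agent with probability at least $q^{N_r}$. Hence $B\le\langle v(\{r\in x\cap F:N_r<\ell\})\rangle$. Whether or not the trial is accepted, the quantity in brackets is at most
\[
v(a_i\cap F)+\chi\,v(\{r\in x\setminus a_i:N_r<\ell\}).
\]
So (\ref{eq:own}) and (\ref{eq:cross}) give $B\le(\ell+1)\Wb$.

Let $\mathcal C$ be the set of resources that are covered with probability at least $1/2$. For $r\notin\mathcal C$ we have $\E f_r\ge1/2$. Therefore
\begin{equation}\label{eq:C}
v(\mathcal C)\le2\Wb,\qquad\sum_{r\notin\mathcal C}v_r\nu_r\le2B.
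\end{equation}
Let $O_i=o_i\setminus(\mathcal C\cup o_1\cup\dots\cup o_{i-1})$, $w_i=v(O_i)$ and $w=\sum_iw_i$. The sets $O_i$ are disjoint, and $w\ge W^*-2\Wb$.

\emph{Step 2: flagged agents.}
Run the stationary process on $[0,T]$, where $T=\sqrt{K/(\ell+1)}$. Flag each trial of $o_i$ by $i$ independently with probability $|\mathcal A_i|/K$, so that each agent makes flagged trials at rate $1/K$. Let $S$ be the set of agents that make a flagged trial. It contains each agent independently with probability $\sigma=1-e^{-T/K}$. Since $T/K\le1/2$,
\begin{equation}\label{eq:sigma}
\frac{3T}{4K}\le\sigma\le\frac TK,\qquad\text{and so}\qquad\sigma TB\le\Wb.
\end{equation}
For $r\in\mathcal C$, let $S_r\subseteq S$ be the set given by Lemma~\ref{lem:sample} for the weights $(\nu_{ir})_i$. For $i\in S$, define:
\begin{itemize}
\item $Z_{i1}$, the value of the resources in $O_i$ that are covered at time $0$ or at time $T$;
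\item $Z_{i2}$, the sum of $v(x\cap O_i)$ over all trials of other agents;
\item $Z_{i3}$, the sum of $v(a_i\cap F)$ over the flagged trials of $i$;
\item $Z_{i4}=v(\{r\in\mathcal C:i\in S_r\})$.
\end{itemize}
With sums over the unflagged trials of $i$, define also
\begin{align*}
Z_{i5}&=\textstyle\sum v(x\setminus\mathcal C),\\
Z_{i6}&=\textstyle\sum v(\{r\in(x\setminus a_i)\cap F\cap\mathcal C:N_r<\ell,\ i\notin S_r\}),\\
Z_{i7}&=\textstyle\sum\big(2T\chi h_\ell+w_i\one\{H_\ell>2Th_\ell\}\big).
\end{align*}

\emph{Step 3: a pathwise inequality.}
We claim that
\begin{equation}\label{eq:path}
w_i\le Z_{i1}+\dots+Z_{i7}\qquad\text{for all }i\in S.
\end{equation}
If $i$ plays $o_i$ at time $T$, then $Z_{i1}=w_i$. Suppose that it does not. Let $O_i'$ consist of the resources in $O_i$ that are uncovered at time $0$ and belong to no trial of another agent. Then $w_i\le v(O_i')+Z_{i1}+Z_{i2}$, and $O_i'\subseteq F$ at every trial of $i$.

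If the last flagged trial of $i$ is rejected, then at that trial $v(O_i')\le v(o_i\cap F)\le v(a_i\cap F)\le Z_{i3}$. If it is accepted, then $i$ later accepts an unflagged trial $x$ while $a_i=o_i$. At this trial,
\[
v(O_i')+v(a_i\cap F\cap\mathcal C)\le v(a_i\cap F)\le v(x\cap F).
\]
It follows that
\begin{align*}
v(O_i')&\le v(x\setminus\mathcal C)+v((x\setminus a_i)\cap F\cap\mathcal C)\\
&\le Z_{i5}+Z_{i4}+Z_{i6}+H_\ell .
\end{align*}
Since $Z_{i7}\ge\min\{H_\ell,w_i\}$, this proves (\ref{eq:path}).

\emph{Step 4: expectations.}
Let $z_k=\E\sum_{i\in S}Z_{ik}$. The sets $O_i$ are disjoint, so $z_1\le2\Wb$. By (\ref{eq:own}), $z_3\le(T/K)\Wb\le\Wb$. By Lemma~\ref{lem:sample} and (\ref{eq:C}), $z_4\le4\Wb$. The actions drawn in the trials counted by $Z_{i2}$ and $Z_{i5}$, and the numbers of these trials, are independent of the event $i\in S$. Hence (\ref{eq:C}) and (\ref{eq:sigma}) give
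\[
z_2,\ z_5\le\sigma T\sum_{r\notin\mathcal C}v_r\nu_r\le2\Wb.
\]

Next, condition on the times of all flagged trials. This fixes $S$ and the sets $S_r$. The unflagged trials are still Poisson processes with fresh link draws, and those of $i$ that cover $r$ have rate at most $\nu_{ir}$. A resource $r\notin a_i$ looks free with probability exactly $q^{N_r}$. Thus
\begin{align*}
z_6&\le\E\int_0^T\sum_{r\in\mathcal C}v_rf_r(t)\sum_{i\in S\setminus S_r}\nu_{ir}\,dt\\
&\le2\sigma\,\E\int_0^T\sum_{r\in\mathcal C}v_r\nu_rf_r(t)\,dt\le2\sigma TB\le2\Wb.
\end{align*}
The second inequality holds for every outcome, so it needs no independence between $S$ and the current profile.

By (\ref{eq:heavy}), the first term of $Z_{i7}$ contributes at most $2T^2(\ell+1)q^\ell\,\Wb=2Kq^\ell\,\Wb\le2\Wb$ to $z_7$. Given $i\in S$, agent $i$ makes at most $T$ unflagged trials in expectation. By (\ref{eq:markov}), the second term therefore contributes at most $\sigma wT/(2T)=\sigma w/2$.

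Summing (\ref{eq:path}) over $S$ now gives $\sigma w\le15\Wb+\sigma w/2$. By (\ref{eq:sigma}), $w\le40\sqrt{K(\ell+1)}\,\Wb$. Finally, $W^*\le w+2\Wb\le60\sqrt{K\ell}\,\Wb$.
\end{proof}

Propositions~\ref{prop:linear} and \ref{prop:sqrt} give the upper bounds in Theorem~\ref{thm:main}. For comparison, consider LLL over the same links. Here the revising agent draws $F$ once and chooses $x\in\mathcal A_i$ with probability proportional to $e^{v(x\cap F)/\tau}$.

\begin{proposition}\label{prop:lll}
In coverage games with $|\mathcal A_i|\le K$ and action-dependent links, the loss of LLL is at most $4\ell+7$.
\end{proposition}
\begin{proof}
At zero temperature, the chosen action $x$ maximizes $v(x\cap F)$. The proof of Lemma~\ref{lem:flow} applies with $\chi=1$. Let $g(j)=1$ for $j<\ell$ and $g(j)=2Kq^j$ for $j\ge\ell$, so that $(j+1)g(j)\le2(\ell+1)$. Given $a$ and $i$, (\ref{eq:markov}) and a union bound show that, with probability at least $1/2$, every action satisfies $H_\ell\le2Kh_\ell$. On this event,
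\[
U_i(o_i,a_{-i})\le v(x\cap F)\le v(a_i\cap F)+\sum_{r\in x\setminus a_i}v_rg(N_r).
\]
Then (\ref{eq:vetta}), (\ref{eq:own}) and (\ref{eq:cross}) give $(W^*-\Wb)/2\le(2\ell+3)\Wb$.
\end{proof}

\subsection{Matching Lower Bounds}

The worst-case losses are at least $1$ and nondecreasing in $K$. We may therefore assume that $K$ is a sufficiently large multiple of $4$. By Lemma~\ref{lem:scales}, it suffices to bound $\E W$ under the uniform distribution and at zero temperature. Unless stated otherwise, expectations refer to an arbitrary zero-temperature stationary distribution.

All three constructions use the following game, which resembles the star game of \cite{hill}.

\begin{definition}[Hub Game]
Let $n\ge3$, $d\ge1$ and $1\le k\le K/4$. The game $\mathcal H(n,d,k)$ has $d$ \emph{hubs} of value $2$. Each hub has a \emph{guard}, an agent whose only action covers that hub. There are also $n$ \emph{workers}, each with three private resources: a \emph{prize} of value $1$, a \emph{bonus} of value $2/n$ and a \emph{rest site} of value $1/n$. Of a worker's $K$ actions, $k$ cover its prize and bonus, $K/2$ cover all the hubs, and the others cover its rest site.
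\end{definition}

Let $M$ and $X$ be the numbers of workers at their prizes and on the hubs. Then $W\le M+2d+2$ and $W^*\ge n$. A worker prefers the hubs to its other actions if some hub looks free, and ranks them last otherwise. It always prefers its prize to its rest site. Let $\theta=1-(1-q)^d$. Over uniform links, the only moves that change $(M,X)$ are the following:
\begin{itemize}
\item \emph{entries}: each worker off the hubs moves to them at rate $\theta q^X/2$;
\item \emph{exits}: each worker on the hubs moves to its rest site at rate at least $(1-\theta)/4$;
\item \emph{returns}: each worker off its prize moves to it at a rate between $(1-\theta)k/K$ and $k/K$.
\end{itemize}

\begin{proposition}\label{prop:lowd}
$\Ld(K,q)=\Omega(K\sqrt q)$.
\end{proposition}
\begin{proof}
Take $\mathcal H(n,d,1)$ with $n=\lfloor K/48\rfloor$ and $d=\lceil q^{-1/2}\rceil$. Let a link fail with probability $q$ if at least one of its ends is at a prize, and never otherwise. Only workers at their prizes now make entries, each at rate $\theta q^X/2$, where $\theta\ge1-e^{-1/d}\ge1/(2d)$. Workers on the hubs hear all the guards, so each exits at rate at least $1/4$.

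Apply Lemma~\ref{lem:drift} to $V=2M+X+2$. Returns have total rate at most $1/48$ and $\delta\le2$, so they contribute at most $1/8$ to $D$. Entries and exits have $\delta=-1$. If $V>2d+2$, then either $X\ge1$, or $X=0$ and $M>d$. In both cases their total rate is at least $1/4$, so $D\le-1/8$. Hence $\E V\le4d+4$ and $\E W=O(d)$. Under the uniform distribution, $\E M\le1$, so again $\E W=O(d)$. Lemma~\ref{lem:scales} gives a loss of $\Omega(n/d)$.
\end{proof}

\begin{proposition}\label{prop:low1}
If $q\ge1/(8\sqrt K)$, then $\Lu(K,q)=\Omega(\sqrt{K\ell})$.
\end{proposition}
\begin{proof}
Take $\mathcal H(n,1,1)$ with $n=\lceil\sqrt{K\ell}\,\rceil$, so that $\theta=q$. We compute the drift of $M(2n+X)$. Entries from prizes and from rest sites together contribute
\[
\tfrac12q^{X+1}\big[M(M-2n-X-1)+(n-M-X)M\big],
\]
which is at most $-nq^{X+1}M/2$. Exits contribute at most $-XM/8$, and returns at most $3n^2/K$. The expected drift is zero, so
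\[
\E\big[M(4nq^{X+1}+X)\big]\le24n^2/K .
\]

We claim that $4nq^{X+1}+X\ge\ell/9$. If $X+1\le(\ell-1)/4$, then $q^{X+1}\ge K^{-1/4}$. The first term is then at least $4\sqrt\ell K^{1/4}\ge\ell$, since $\ell\le\lceil\log_2K\rceil$. Otherwise $\ell<4X+5$. If $X\ge1$, this gives $X\ge\ell/9$. If $X=0$, it gives $\ell\le4$, and $4nq\ge1/2\ge\ell/9$.

Hence $\E M=O(n^2/(K\ell))=O(1)$. Under the uniform distribution, $\E M=n/K=O(1)$. So $\E W=O(1)$ in both cases, while $W^*\ge n$.
\end{proof}

For smaller $q$, failures are rare and the construction must use them more efficiently. We let the failures accumulate in a hub game, where they push an additional agent back and forth. As this agent moves, it displaces the members of a much larger population from their optimal actions.

\begin{proposition}\label{prop:low2}
If $q<1/(8\sqrt K)$, then $\Lu(K,q)=\Omega(\min\{K\sqrt q,\sqrt K\})$.
\end{proposition}
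\begin{proof}
\emph{Step 1: the game.}
Let $n=\lceil\max\{q^{-1/2},\sqrt K\}\rceil$. We must show a loss of $\Omega(K/n)$, so we may assume $K/n\ge10^8$. Then $n\ge10^8$, $q\le10^{-8}$ and $qn\le1/4$. Start from $\mathcal H(n,d,k)$ with
\[
d=\lceil1/(qn)\rceil\le n,\qquad k=\lfloor\kappa K/n\rfloor,\qquad\kappa=10^{-3}.
\]
Since $1/n\le qd\le2/n$, we have
\[
\frac1{2n}\le\theta\le\frac2n,\qquad\frac\kappa{2n}\le\frac kK\le\frac\kappa n.
\]
Put $m=n/6$, $J=\lfloor10^{-7}K/m\rfloor$ and $\rho=Jm/K$. Then $2\le J\le n$ and $10^{-7}/2\le\rho\le10^{-7}$.

Add one \emph{settler} for each $\omega\in\{1,\dots,J\}^{K/2}$. It has one action that covers its own \emph{plot}, of value $\varepsilon=Jm/J^{K/2}$, and $K-1$ actions that cover a private resource of value $\varepsilon/J$. The plots have total value $Jm$, so $W^*\ge\rho K$. For $1\le j\le K/2$, \emph{field} $j$ is the set of plots with $\omega_j=1$. Each field has value $m$.

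Finally, add one \emph{sweeper} with the $K$ actions $(b,j)$, where $b\in\{0,1\}$ is its \emph{side}. Action $(0,j)$ covers field $j$ and a private resource of value $n/2$. Action $(1,j)$ covers field $j$, all the prizes and all the hubs.

Because of the bonus, a worker still prefers its prize to its rest site when $b=1$. The workers' rates are thus as listed above, except that the entry rate is multiplied by $q^b$. Apart from the fields, the sweeper's true gain from changing sides is
\[
\Pi=(-1)^b\,(n/2-M).
\]

Let $Y$ be the value of the plots occupied by their settlers, and let $y_j$ be the part of $Y$ in field $j$. Write $y$ for the value of $y_j$ at the sweeper's current field, and put $s=Y/J\le m$. We have $W\le Y+O(n)$, and $\E Y=\rho$ under the uniform distribution. It remains to prove that $\E Y=O(n)$ at zero temperature.

\emph{Step 2: most fields are typical.}
For uniformly random $\omega$, the functions $\one\{\omega_j=1\}-1/J$ are orthogonal, with squared norms at most $1/J$. The indicator of the occupied plots has squared norm $s/m$, and its inner product with the $j$th function is $(y_j-s)/(Jm)$. Bessel's inequality gives
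\[
\sum_j(y_j-s)^2\le Jms=\rho Ks .
\]
Call $j$ \emph{typical} if $|y_j-s|\le s/2$. If $s>0$, then at most $4\rho K/s$ fields are atypical, and the sweeper tries them at rate at most $8\rho/s$. If $s=0$, all fields are typical.

\emph{Step 3: drift from the settlers and the sweeper.}
We apply Lemma~\ref{lem:drift} to
\[
V=20n+80Y-10y+|\Pi-2s|+X/20 .
\]
Here $V\ge20n+70Y$, and every transition has $|\delta|\le20n$.

A settler moves to its plot at rate at most $1/K$, with $\delta\le81\varepsilon$. These moves contribute at most $243\rho$ to $D$. A settler leaves its plot only if the plot is in the sweeper's current field. It then does so at rate $(1-1/K)(1-q)\ge1/2$, with $\delta\le-69\varepsilon$. These moves contribute at most $-34y$.

A change of side replaces $\Pi$ by $-\Pi$, which raises $|\Pi-2s|$ by at most $4s$. So an accepted trial of the sweeper with field $j$ has $\delta\le10y+(4s-10y_j)$. This gives $\psi(\delta)\le30y-s$ if $j$ is typical, and $\psi(\delta)\le30y+12s$ otherwise. Let $\alpha$ be the rate of accepted trials with a typical field. The sweeper contributes at most $30y+96\rho-\alpha s$. Writing $D_{\mathrm w}$ for the contribution of the workers, we obtain
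\begin{equation}\label{eq:D}
D\le4\cdot10^{-5}-\alpha s+D_{\mathrm w}.
\end{equation}

\emph{Step 4: drift from the workers.}
Entries have total rate at most $q^b$, and returns at most $\kappa$. Both have $\delta\le21/20$, while exits have $\delta=-1/20$. Thus $D_{\mathrm w}\le4$ and $D\le5$ everywhere. Now suppose that $s\ge100$. There are three cases.

(i) $\Pi>3s/2$. The sweeper tries the other side with a typical field at rate at least $1/4$. It hears all the workers and guards with probability at least $1-2nq\ge1/2$. Its perceived gain is then at least $\Pi-y_j>0$, so it accepts. Hence $\alpha\ge1/8$, and (\ref{eq:D}) gives $D\le-1$.

In the other two cases, $\Pi\le3s/2\le n/4$. Then $|\Pi-2s|=2s-\Pi$ both before and after any move of a worker.

(ii) $\Pi\le3s/2$ and $b=0$. Then $M\ge n/4$, and the workers change $V$ as they change $M+X/20$. Entries contribute at most
\[
\tfrac12\theta q^X\big(-\tfrac{19}{20}M+\tfrac3{20}(n-M)\big)\le-q^X/32 .
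\]
Exits contribute at most $-X/160$, and returns at most $3\kappa$. Hence $D_{\mathrm w}\le-1/160+3\kappa<-10^{-3}$.

(iii) $\Pi\le3s/2$ and $b=1$. Then $n-M\ge n/4$, and the workers change $V$ as they change $-M+X/20$. Returns have total rate at least $\kappa/16$ and $\delta\le-1$. Entries contribute at most $4q$. Hence $D_{\mathrm w}\le-6\cdot10^{-5}$.

By (\ref{eq:D}), $D\le-2\cdot10^{-5}$ whenever $s\ge100$. If $s<100$, then $Y<100n$ and $V\le10^4n$. Lemma~\ref{lem:drift} now gives $\E V=O(n)$, and so $\E Y=O(n)$.
\end{proof}

In the range of Proposition~\ref{prop:low2} we have $\ell\le2$. Propositions~\ref{prop:lowd}--\ref{prop:low2} therefore give both lower bounds, which completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Better links can lower the coverage. By Proposition~\ref{prop:sqrt}, the game obtained in Proposition~\ref{prop:lowd} has loss at most $60\sqrt{K\ell}$ when every link fails with probability $q$. Its loss rises to $\Omega(K\sqrt q)$ when the links between agents that are not at prizes are made perfect.
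\end{remark}

\begin{remark}
Our lower bounds also apply to the larger class of games with constrained action sets treated in \cite{mym}, but the upper bounds do not. Take one guarded hub and $n$ workers whose $K\ge4$ actions form a path. A trial picks one of the two neighbors of the current action, where an endpoint counts as its own neighbor. The first four actions cover, in order, a prize, the hub, nothing, and a rest site. The others cover nothing. At zero temperature, all workers are eventually absorbed at their rest sites, where $W=3$. As $\tau\to\infty$, the stationary distribution becomes uniform, and then $\E W\le3+n/K$. The proof of Lemma~\ref{lem:scales} applies unchanged. Letting $n\to\infty$ shows that the worst-case loss is at least $K$ for every $q>0$.
\end{remark}

\subsection{An illustrative example}\label{sec:example}

The games above can have very many agents and widely different values. At fixed $q$, a loss of order $\sqrt K$ needs neither. Let $n$ be a multiple of $8$ and let $K=n^2$. There are $n$ agents with uniform links, one shared site and one private site per agent, all of value $1$. Each agent has one action that covers its private site and $n/8$ actions that cover the shared site. Its other actions cover nothing. Thus $W^*=n$.

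Fix any $\tau>0$. Let $M$ and $X$ count the agents on private sites and on the shared site, and put $A=1+4/q$. The drift of $M(An+X)$ has the following parts.
\begin{itemize}
\item An agent on its private site moves to the shared site at rate at least $q^X/(16n)$, since a tie is accepted with probability $1/2$. These moves contribute at most $-(A-1)q^XM/16$, which is at most $-M/4$ if $X\le1$.
\item If $X\ge2$, each agent on the shared site moves to an empty action at rate at least $1/8$. These moves then contribute at most $-M/4$.
\item Moves from empty actions to the shared site contribute at most $M/8$.
\item Moves to private sites have total rate at most $1/n$ and contribute at most $A+1$.
\end{itemize}
No other move increases the function. Hence $\E M\le8(A+1)$, and $\E W\le41/q$ at every temperature. The loss is therefore at least $q\sqrt K/41$. Informally, an agent needs a time of order $K$ to find its private site, but is drawn away from it within a time of order $\sqrt K$.

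\section{Conclusions}

We have determined the order of the worst-case loss of BLLL over packet-dropping links in coverage games with unconstrained action sets, when unheard agents are ignored and $q\le1/2$. A bounded loss is possible exactly when $q=O(K^{-2})$. At fixed $q$, the loss is $\Theta(\sqrt{K\log K})$ for uniform links and $\Theta(K)$ for action-dependent links, compared with $O(\log K)$ for LLL. We have not optimized the constants. Our results do not cover other ways of treating unheard agents, such as reusing their last reported actions. Proposition~\ref{prop:sqrt} treats the resources one at a time, and we do not know whether it extends to all monotone submodular objectives.

\end{document}
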